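\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[top=26mm, bottom=26mm, left=32mm, right=32mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\tO}{\widetilde{O}}
\newcommand{\test}{\operatorname{test}}
\newcommand{\tp}{^{\rm t}}
\newcommand{\fro}{_{\rm F}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{\large Deterministic compression of rank-structured matrices\\
from products and entries: the exponent $3/2$}

\vspace{4mm}

\begin{minipage}{125mm}
\textbf{Abstract:} The known fast methods that provably compute a
hierarchically semi-separable (HSS) representation of an $N\times N$ matrix
from matrix-vector products and matrix entries are randomized. This paper
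determines what the task costs without randomization, in exact arithmetic. For
HSS rank $k$ and $k\le q\le N/4$, a deterministic method that uses $q$ products
must read at least $kN^{2}/(16q)$ entries. For $q\le\sqrt{Nk}$, we match this
bound up to logarithmic factors with an efficient scheme, given a sampling
pattern that is fixed in advance and is valid for all matrices. If a product
costs $O(N)$ and an entry costs $O(1)$, a fully explicit version runs in time
$N^{3/2+\alpha}(k\log(N/\varepsilon))^{c(\alpha)}$ for any fixed $\alpha>0$,
where $\varepsilon$ is a tolerance. The exponent $3/2$ is optimal, and with
products alone or entries alone the deterministic cost is quadratic. For an
arbitrary matrix $A$, the error is
$O(N^{2}\sqrt{\log N})\max(\delta,\varepsilon\|A\|)$, where $\delta$ bounds the
$(k+1)$'st singular values of the HSS blocks. Some power of $N$ is unavoidable
in this estimate.
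\end{minipage}
\end{center}

\section{Introduction}

Many dense matrices of scientific computing have off-diagonal blocks of low
numerical rank. Once such a matrix has been written in the hierarchically
semi-separable (HSS) format, it can be multiplied and factored in linear time,
so the main difficulty is to find the representation. Martinsson \cite{M08}
showed that two operations on an $N\times N$ matrix $A$ suffice: applying $A$
and $A\tp$ to vectors, and evaluating individual entries. For HSS rank $k$, his
scheme uses $O(k)$ products, $O(Nk)$ entries, and $O(Nk)$ Gaussian random
numbers. He notes that it has a small probability of failure, and that in
experiments the quality of the random numbers does not seem to matter.

Much later work has been directed at removing the need for entries
\cite{LLY,LM}, at proving nearly optimal error bounds \cite{Chen,Amsel,Yes},
and at estimating the error adaptively \cite{Gorman,Bhatt}. All of it retains
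the random numbers. Deterministic methods exist, but their guarantees need
something more. Cross approximation \cite{Beb,Tyr} reads few entries, but its
analysis uses smoothness of an underlying kernel, and no method that reads only
a few entries can work for all matrices of low rank, see \textit{e.g.}~\cite{LPS}.
Deterministic matrix completion \cite{BJ} assumes incoherent singular vectors.
To our knowledge, if nothing is known about $A$ beyond its rank structure, then
every previous deterministic method takes at least $N^{2}$ operations.

This paper asks whether the random numbers can be removed instead of the
entries. The answer is that linear cost is then impossible, but that quadratic
cost is far from necessary. The correct exponent is $3/2$, and it can be
reached only by using both of the operations of \cite{M08}.

To state the results, let $N\ge 4$ be a power of two, let $1\le k\le N/4$, and
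let $\delta_{k}(A)$ be the largest $(k+1)$'st singular value of an HSS block of
$A$ (see Section \ref{sec:HSS}). We write $T_{\rm mult}$, $T_{\rm entry}$, and
$T_{\rm flop}$ for the costs of a product with $A$ or $A\tp$, of an entry, and
of an arithmetic operation. Arithmetic is exact, and $\tO$ suppresses powers of
$\log(N/\varepsilon)$.

\begin{thm}
\label{thm:main}
Let $0<\varepsilon\le 1/4$, and let $t$ be an integer with $1\le t\le\sqrt{Nk}$.
\begin{enumerate}
\item[(a)] There is a table of vectors and matrix positions, depending only on
$N,k,\varepsilon,t$, with the following property. Given the table and any real
$N\times N$ matrix $A$, a deterministic algorithm computes the factors of a
matrix $H$ of HSS rank at most $k$ such that
\begin{equation}
\label{eq:err}
\|A-H\|\fro\le 200\,N^{2}\sqrt{\log N}\,
\max\bigl(\delta_{k}(A),\,\varepsilon\|A\|\bigr).
\end{equation}
If $\delta_{k}(A)=0$, then $H=A$. The cost is
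\begin{equation}
\label{eq:cost}
T_{\rm total}=\tO\Bigl(T_{\rm mult}\times t+T_{\rm entry}\times\frac{N^{2}k}{t}
+T_{\rm flop}\times\frac{N^{2}k^{2}}{t}\Bigr).
\end{equation}
\item[(b)] For every fixed $\alpha\in(0,1)$, the same conclusions hold for a
deterministic algorithm that is given no table, with the cost multiplied by
$N^{\alpha}(k\log(N/\varepsilon))^{c}$. Here $c$ depends only on $\alpha$.
\end{enumerate}
\end{thm}

The next theorem shows that the first two terms of (\ref{eq:cost}) cannot be
improved together. It allows adaptive queries and unlimited computation.

\begin{thm}
\label{thm:lower}
Suppose that an algorithm uses at most $b\ge0$ random bits, $q$ products, and
$m$ entries. Suppose that for every symmetric $A$ of HSS rank at most $k$ with
spectrum in $[1/2,3/2]$, it returns with probability greater than $1/2$ a
matrix $H$ with $\|A-H\|<1/2$. Then
\begin{equation}
\label{eq:lower1}
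Nq+m\ge 2^{-b}\,N^{3/2}\sqrt{k}/8.
\end{equation}
If $b=0$ and $q\le N/4$, then moreover
\begin{equation}
\label{eq:lower2}
m\ge\frac{kN^{2}}{16\max(k,q)}.
\end{equation}
\end{thm}

Let us charge $N$ for a product and $1$ for an entry. Taking
$t=\lfloor\sqrt{Nk}\rfloor$, we see that the deterministic query cost is
$N^{3/2}\sqrt{k}$ up to logarithmic factors, as compared to $O(Nk)$ in
\cite{M08}. Setting $m=0$ or $q=0$ in (\ref{eq:lower2}) shows that either
operation alone has quadratic cost. For polylogarithmic $k$, inequality
(\ref{eq:lower1}) also shows that nearly linear cost requires
$(1/2-o(1))\log N$ truly random bits. In particular, no generator with a fixed
seed makes such a method correct for every input.

The factor in (\ref{eq:err}) is large, but it is polynomial in $N$ and does not
grow with $k$. If the singular values of the HSS blocks decay geometrically at
a fixed rate, it is absorbed by adding $O(\log N)$ to the rank and lowering
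$\varepsilon$. Theorem \ref{thm:acc} shows that a deterministic method of cost
$N^{3/2+o(1)}$ must lose a factor $N^{1/4-o(1)}$. We do not determine the best
power of $N$ in (\ref{eq:err}), nor whether (\ref{eq:lower1}) is sharp for
large $b$.

The algorithm is cross approximation, equipped with a way of finding pivots
that cannot be misled. It rests on two facts. First, a matrix with low-rank
blocks that is small on a suitable set of positions can be large only in a
union of a row-sparse and a column-sparse set. Second, errors of exactly that
shape are exposed by a few products. The resulting test is described in Section
\ref{sec:test}. It does not depend on the block partition, and it treats all
levels at once, so errors do not compound from one level to the next. Section
\ref{sec:fast} describes the algorithm, whose first stage applies to general
$\mathcal{H}$-matrix partitions. Section \ref{sec:lower} proves the lower
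bounds.

\section{Preliminaries}

This section fixes notation and states the three known results that we use
without proof.

\subsection{Notation}
We set $[N]=\{1,\dots,N\}$ and take logarithms to base $2$. The submatrix of
$A$ with rows $I$ and columns $J$ is $A(I,J)$. The operator and Frobenius norms
are $\|A\|$ and $\|A\|\fro$, the singular values are
$\sigma_{1}(A)\ge\sigma_{2}(A)\ge\cdots$, and
$$
|A|_{1}=\sum_{i,j}|a_{ij}|,\qquad |A|_{\infty}=\max_{i,j}|a_{ij}|.
$$
Thus $|A|_{\infty}\le\|A\|\le\|A\|\fro\le|A|_{1}$. A \textit{line} is a row or
a column. As is customary, a QR factorization or a singular value decomposition
of an $m\times n$ matrix is charged $O(mn\min(m,n))$ operations.

\subsection{HSS matrices and mosaics}
\label{sec:HSS}
We bisect $[N]$ repeatedly until the intervals have length in $[k,2k)$. This
gives a binary tree with at most $\log N$ levels below the root. A node $\tau$
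owns an interval $I_{\tau}$, and its sibling is denoted $\tau'$. The
\textit{HSS blocks} of $A$ are $A^{\rm row}_{\tau}=A(I_{\tau},I_{\tau}^{\rm c})$
and $A^{\rm col}_{\tau}=A(I_{\tau}^{\rm c},I_{\tau})$. The \textit{HSS rank} is
the largest rank of these blocks.

An \textit{HSS factorization} of rank $k$ specifies the diagonal blocks at the
leaves and writes each sibling block as $U_{\tau}C_{\tau}V_{\tau'}\tp$. Here
$U_{\tau}$ and $V_{\tau}$ have $k$ columns and are nested: if $\tau$ has
children $\mu$ and $\mu'$, then
$U_{\tau}=\mbox{diag}(U_{\mu},U_{\mu'})\,\hat{U}_{\tau}$, and likewise for
$V_{\tau}$. A matrix of this form has HSS rank at most $k$.

\begin{definition}
A \textit{layout} is a collection of disjoint blocks
$I\times J\subseteq[N]^{2}$. Its \textit{overlap} is the largest number of
blocks that meet one line. A matrix is a \textit{$(K,\Lambda)$-mosaic} if, for
some layout of overlap at most $\Lambda$, it has rank at most $K$ on each block
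and vanishes outside the blocks.
\end{definition}

\begin{definition}
A set of positions is \textit{$t$-thin} if it is the union of a set with at
most $t$ positions in each row and a set with at most $t$ positions in each
column.
\end{definition}

If one $t$-thin subset is chosen in each block of a layout of overlap
$\Lambda$, then their union is $\Lambda t$-thin.

\subsection{Expanders, extractors, and sign patterns}
An \textit{$h$-expander} is a bipartite graph with left vertex set $[N]$ and
constant left degree $d$, in which every set $S$ of at most $2h$ left vertices
has at least $\frac{15}{16}d|S|$ neighbors. In the next two statements,
$\alpha\in(0,1)$ is fixed and $c$ depends only on $\alpha$.

\begin{thm}[{\cite[Ch.~13]{FR}, \cite{GUV}}]
\label{thm:exp}
For every $h\ge1$ there is an $h$-expander with $d=O(\log N)$ and $O(h\log N)$
right vertices. One with $d\le(\log N)^{c}$ and at most
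$h^{1+\alpha}(\log N)^{c}$ right vertices can be constructed deterministically
in time $N(\log N)^{c}$.
\end{thm}

(When $2h>N$, a perfect matching serves.)

\begin{thm}[\cite{GUV}]
\label{thm:ext}
Let $2\le s\le N$ be powers of two, and let $0<\xi<1/2$. There is a map
$f:[N]\times[D]\to[M]$, with $D\le(\xi^{-1}\log N)^{c}$ and
$s^{1-\alpha}\le M\le s$, that can be evaluated deterministically in time
polynomial in $\log(N/\xi)$ and has the following property. If $i\in[N]$ takes
no value with probability above $1/s$, and $y\in[D]$ is uniform and independent
of $i$, then the distribution of $f(i,y)$ is within $\ell^{1}$-distance $\xi$
of uniform.
\end{thm}

\begin{thm}[{see \cite[Sec.~6.2]{Mat}}]
\label{thm:sign}
A list of $n$ real polynomials of degree at most $4$ in $v$ variables takes at
most $(200\,n)^{v}$ sign patterns in $\{-,0,+\}^{n}$.
\end{thm}

\section{A deterministic test for the size of a structured matrix}
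\label{sec:test}

A \textit{test} consists of a set $\Omega\subseteq[N]^{2}$ and a nonnegative
$N\times q$ matrix $R$ whose columns sum to one. Its value on a matrix $Z$ is
the seminorm
$$
\test(Z)=\max\Bigl(\max_{(i,j)\in\Omega}|z_{ij}|,\ |ZR|_{\infty},\
|Z\tp R|_{\infty}\Bigr).
$$
Each number inspected is an entry of $Z$ or an average over part of a line, so
$\test(Z)\le|Z|_{\infty}$. We will show that on mosaics, a small test also
dominates the mean size of the entries.

\begin{thm}
\label{thm:test}
Let $K$, $\Lambda$, and $t\le N$ be positive integers. There is a test such that
\begin{equation}
\label{eq:test}
N^{-2}|Z|_{1}\le 28\,\test(Z)
\qquad\mbox{for every $(K,\Lambda)$-mosaic $Z$.}
\end{equation}
It can be chosen in either of the following ways, where $d$ bounds the number
of nonzeros in a row of $R$.
\begin{enumerate}
\item[(a)] $q=O(\Lambda t\log N)$, $d=O(\log N)$, and
$|\Omega|=O(N^{2}K\,t^{-1}\log N)$.
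\item[(b)] For fixed $\alpha\in(0,1)$ and some $c=c(\alpha)$, we have
$q\le(\Lambda t)^{1+\alpha}(\log N)^{c}$ and $d\le(\log N)^{c}$. The test is
constructed deterministically, and both $|\Omega|$ and the construction time
are at most $N^{2}t^{\alpha-1}(K\log N)^{c}$.
\end{enumerate}
\end{thm}

Section \ref{sec:R} constructs $R$. Sections \ref{sec:Oa} and \ref{sec:Ob}
construct $\Omega$ and prove (a) and (b), respectively.

\subsection{Products control thin sets}
\label{sec:R}
The vector inequality (\ref{eq:nsp}) below is the null space property of
expanders, due to Berinde, Gilbert, Indyk, Karloff, and Strauss \cite{BGIKS}.
We apply it to rows and columns simultaneously.

\begin{lemma}
\label{lem:R}
Let $R$ be the adjacency matrix of an $h$-expander, with zero columns removed
and the other columns scaled to sum to one. For every matrix $Z$ and every
$h$-thin set $\Theta$,
\begin{equation}
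\label{eq:R}
|Z|_{1}\le2\sum_{(i,j)\notin\Theta}|z_{ij}|
+2N^{2}\bigl(|ZR|_{\infty}+|Z\tp R|_{\infty}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $h\le N$. We claim that for $z\in\mathbb{R}^{N}$ and $|S|\le h$,
\begin{equation}
\label{eq:nsp}
\sum_{j\in S}|z_{j}|\le\tfrac14|z|_{1}+N\,|R\tp z|_{\infty}.
\end{equation}
Renumber so that $|z_{1}|\ge|z_{2}|\ge\cdots$. It suffices to treat $S=[h]$.
Let $\Gamma$ be the set of neighbors of $S$, and list the edges in order of
their left endpoints. Call an edge \textit{late} if it ends in $\Gamma$ and is
not the first edge at its right endpoint. Let $c_{j}$ be the number of late
edges at $j$.

For $j\le h$, expansion of $[j]$ gives $c_{1}+\dots+c_{j}\le dj/16$. For $j>h$,
split $\{h+1,\dots,j\}$ into fewer than $j/h$ groups $S'$ of size at most $h$.
Expansion of $S\cup S'$ shows that $S'$ sends at most $d(h+|S'|)/16$ edges to
$\Gamma$. Hence $c_{1}+\dots+c_{j}\le dj/8$ for all $j$. Summation by parts
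gives $\sum_{j}c_{j}|z_{j}|\le d|z|_{1}/8$.

Let $y_{l}$ be the sum of $z_{j}$ over the edges $(j,l)$. Separating the first
edge at each $l\in\Gamma$ from the late ones, we find
$$
\sum_{l}|y_{l}|\ge\sum_{j\in S}(d-c_{j})|z_{j}|-\sum_{j}c_{j}|z_{j}|
\ge d\sum_{j\in S}|z_{j}|-\frac{d}{4}|z|_{1}.
$$
The right degrees sum to $dN$, so $\sum_{l}|y_{l}|\le dN|R\tp z|_{\infty}$.
This proves (\ref{eq:nsp}).

Apply (\ref{eq:nsp}) to every row for one part of $\Theta$, and to every column
for the other. This gives
$$
\sum_{(i,j)\in\Theta}|z_{ij}|\le\tfrac12|Z|_{1}
+N^{2}\bigl(|ZR|_{\infty}+|Z\tp R|_{\infty}\bigr),
$$
which rearranges to (\ref{eq:R}).
\end{proof}

From now on, $R$ is obtained from Theorem \ref{thm:exp} with $h=\Lambda t$. By
Lemma \ref{lem:R}, inequality (\ref{eq:test}) follows once we find, for each
mosaic $Z$, a $\Lambda t$-thin set $\Theta$ such that
\begin{equation}
\label{eq:goal}
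\sum_{(i,j)\notin\Theta}|z_{ij}|\le12\,N^{2}\max_{(i,j)\in\Omega}|z_{ij}|.
\end{equation}

\subsection{Entries control the rest}
\label{sec:Oa}
The following lemma uses a count of sign patterns. Such counts were applied to
matrix completion in \cite{SAJ}.

\begin{lemma}
\label{lem:Oa}
There is a set $\Omega$ of size $O(N^{2}K\,t^{-1}\log N)$ such that, for every
$N\times N$ matrix $X$ of rank at most $K$, the set of positions where
$|x_{ij}|$ exceeds its maximum over $\Omega$ is $t$-thin.
\end{lemma}

\begin{proof}
It suffices that $\Omega$ meet every set
$\Theta=\{(i,j):|x_{ij}|>\theta\}$, with $\operatorname{rank}X\le K$ and
$\theta\ge0$, that is not $t$-thin. Given such a set, repeatedly delete a line
that contains at most $t$ of its remaining positions, and assign these
positions to that line. Since $\Theta$ is not $t$-thin, the process stops at a
nonempty block $I\times J$ in which every line has more than $t$ positions of
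$\Theta$. With $a=|I|+|J|$, the \textit{core} $\Theta\cap(I\times J)$ therefore
has at least $ta/2$ elements.

For given $a$ there are at most $(2N)^{a}$ pairs $(I,J)$. Write
$x_{ij}=u_{i}\tp v_{j}$ with $u_{i},v_{j}\in\mathbb{R}^{K}$. For given $(I,J)$,
the core is determined by the signs of the polynomials
$(u_{i}\tp v_{j})^{2}-\theta^{2}$, $(i,j)\in I\times J$, in $Ka+1$ variables.
By Theorem \ref{thm:sign}, the number of cores with parameter $a$ is at most
$(2N)^{a}(200N^{2})^{Ka+1}\le N^{C_{0}Ka}$ for an absolute constant $C_{0}$.

Put each position in $\Omega$ independently with probability
$p=\min(1,CKt^{-1}\log N)$. If $p=1$ there is nothing to prove. Otherwise, the
probability of missing some core is at most
$\sum_{a\ge2}N^{C_{0}Ka}e^{-pta/2}$, which is less than $1/2$ for a large
absolute constant $C$. Also $|\Omega|\le2pN^{2}$ with probability at least
$1/2$. Some outcome therefore has both required properties.
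\end{proof}

Apply the lemma to each block of a mosaic, extended by zeros, and let $\Theta$
be the union of the resulting sets. Then (\ref{eq:goal}) holds, even with $1$
in place of $12$. This proves Theorem \ref{thm:test}(a).

\subsection{An explicit set of entries}
\label{sec:Ob}
Call a subspace of $\mathbb{R}^{N}$ \textit{$s$-flat} if each of its vectors
$u$ satisfies $u_{i}^{2}\le\|u\|^{2}/s$ for all $i$. We make no flatness
assumption on our matrices. Instead we use the reweighting lemma of Cohen
\textit{et al.}~\cite{CLMMPS}, and include a proof for completeness.

\begin{lemma}
\label{lem:flat}
If $X$ has rank at most $K$, there is a diagonal matrix $W$ with entries in
$[0,1]$, at most $Ks$ of whose diagonal entries differ from $1$, such that the
column space of $WX$ is $s$-flat.
\end{lemma}

\begin{proof}
Let $U$ be an $N\times K$ matrix with the same column space as $X$, and with
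rows $u_{i}\tp$. For $\lambda>0$ and $w\in[0,1]^{N}$, set
$$
\ell_{i}(w)=w_{i}^{2}\,u_{i}\tp
\Bigl(\lambda I+\sum_{j}w_{j}^{2}u_{j}u_{j}\tp\Bigr)^{-1}u_{i}.
$$
Maximize $\sum_{i}w_{i}$ over the nonempty compact set where all
$\ell_{i}\le1/s$. Raising $w_{i}$ does not raise $\ell_{j}$ for $j\ne i$. At
the maximizer, $w_{i}<1$ therefore implies $\ell_{i}=1/s$. Since
$\sum_{i}\ell_{i}\le K$, at most $Ks$ weights differ from $1$. By
Cauchy--Schwarz,
$$
s\,w_{i}^{2}(u_{i}\tp x)^{2}\le\lambda\|x\|^{2}+\sum_{j}w_{j}^{2}(u_{j}\tp x)^{2}
\qquad\mbox{for all $i$ and $x$.}
$$
Let $\lambda\to0$ along a sequence for which the maximizers converge. The limit
gives $W$.
\end{proof}

If $t<2K$, we take $\Omega=[N]^{2}$, which is within the stated size bound.
Otherwise, let $s$ be the largest power of two with $Ks\le t$. Take $f$ from
Theorem \ref{thm:ext} with $\xi=1/(16K^{2})$, and for $l\in[M]$ set
$$
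g_{li}=\frac{M}{D}\,\#\{y:f(i,y)=l\},\qquad n_{l}=\sum_{i}g_{li},\qquad
S_{l}=\{i:g_{li}>0\}.
$$
The mean of $n_{l}$ is $N$, so the set $L=\{l:n_{l}\le4N\}$ has at least $3M/4$
elements. Define
$$
\Omega=\bigcup_{l\in L}S_{l}\times S_{l}.
$$
This passage from an extractor to a graph is due to Wigderson and Zuckerman
\cite{WZ}. We have $|S_{l}|\le4ND/M$ for $l\in L$, and
$\sum_{l}|S_{l}|\le ND$. Hence
$$
|\Omega|\le\sum_{l\in L}|S_{l}|^{2}\le4N^{2}D^{2}/M.
$$
Since $M\ge(t/2K)^{1-\alpha}$, the bounds on size and construction time in
Theorem \ref{thm:test}(b) follow.

\begin{lemma}
\label{lem:Ob}
If $X$ has rank at most $K$ and its row and column spaces are $s$-flat, then
$$
\|X\|\fro^{2}\le\frac{8}{M}\sum_{l\in L}\sum_{i,j}g_{li}\,g_{lj}\,x_{ij}^{2}.
$$
\end{lemma}

\begin{proof}
Assume $X\ne0$. Write $X=UCV\tp$, where the columns of $U$ and $V$ are
orthonormal bases of the column and row spaces. Set
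$$
G_{l}=U\tp\mbox{diag}(g_{l1},\dots,g_{lN})\,U,\qquad
G_{l}'=V\tp\mbox{diag}(g_{l1},\dots,g_{lN})\,V.
$$
For a unit vector $x$, the numbers $(Ux)_{i}^{2}$ form a probability
distribution bounded by $1/s$. Theorem \ref{thm:ext} thus gives
$$
\frac1M\sum_{l}\bigl|x\tp(G_{l}-I)\,x\bigr|\le\xi.
$$
Taking $x=e_{a}$ and $x=(e_{a}\pm e_{b})/\sqrt2$, we see that each entry of
$G_{l}-I$ has mean modulus at most $\xi$. The mean of $\|G_{l}-I\|$ is then at
most $K^{2}\xi=1/16$. So $G_{l}\succeq I/2$ for all but $M/8$ values of $l$,
and the same holds for $G_{l}'$. Both inequalities hold for at least $M/2$
elements of $L$. For each of these,
$$
\sum_{i,j}g_{li}g_{lj}x_{ij}^{2}=\|G_{l}^{1/2}\,C\,(G_{l}')^{1/2}\|\fro^{2}
\ge\tfrac14\|X\|\fro^{2}.
$$
Summing over them proves the lemma.
\end{proof}

Now let $Z$ be a $(K,\Lambda)$-mosaic, and let $X$ be one of its blocks,
extended by zeros. Lemma \ref{lem:flat}, applied to $X$ and $X\tp$, gives
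weights for which $X'=WXW'$ has $s$-flat row and column spaces. We have
$|x'_{ij}|\le|x_{ij}|$ everywhere, and $X'$ agrees with $X$ outside at most $t$
rows and $t$ columns. The positions where they differ thus form a $t$-thin
subset of the block. Let $\Theta$ be the union of these subsets. Since the
blocks are disjoint, Lemma \ref{lem:Ob} yields
$$
\sum_{(i,j)\notin\Theta}z_{ij}^{2}\le\sum_{\rm blocks}\|X'\|\fro^{2}
\le\frac8M\sum_{l\in L}\sum_{i,j}g_{li}g_{lj}z_{ij}^{2}
\le128\,N^{2}\max_{(i,j)\in\Omega}z_{ij}^{2}.
$$
Cauchy--Schwarz now gives (\ref{eq:goal}). This completes the proof of Theorem
\ref{thm:test}.

\begin{remark}
The difference of two matrices of HSS rank at most $k$ is a
$(2k,1+\log N)$-mosaic. For every $t\le N$, such a matrix is therefore
determined by $O(t\log^{2}N)$ fixed products and $O(N^{2}k\,t^{-1}\log N)$
fixed entries. If arithmetic is not counted, (\ref{eq:lower2}) is thus sharp up
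to logarithmic factors over its whole range, and adaptive queries are not
needed.
\end{remark}

\section{Deterministic computation of HSS approximations}
\label{sec:fast}

The scheme has two stages. Section \ref{sec:cross} builds a separate low-rank
approximation on each block of a layout. Section \ref{sec:recomp} converts the
result to nested bases of rank $k$.

\subsection{Cross approximation guided by the test}
\label{sec:cross}
Fix a layout of $\nu\ge1$ blocks, each a product of intervals. Let $\Lambda$ be
its overlap, and let $n_{*}$ be the number of positions outside the blocks. Set
$$
r=k\lceil\log(1/\varepsilon)\rceil,\qquad K=k+r,
$$
and take a test from Theorem \ref{thm:test}. Note that $r\ge2k$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textit{Input:} Access to products and entries of $A$, the layout, the test,
and $r$.\\
\textit{Output:} A matrix $B$ that has rank less than $r$ on each block.

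\rule{\textwidth}{0.5pt}

Evaluate $AR$, $A\tp R$, and the entries of $A$ in $\Omega$.\\
Set $B=0$ on the blocks and $B=A$ elsewhere. Throughout, $Z$ denotes $A-B$.\\
\textbf{loop}
\begin{enumerate}
\item Record $\theta=\test(Z)$. If $\theta=0$, leave the loop.
\item Find a position $(i,j)$ with $|z_{ij}|\ge\theta$. If $\theta$ is attained
in $\Omega$, use that position. Otherwise $\theta$ is the modulus of an average
over a line of $Z$. Evaluate that line and use its entry of largest modulus.
\item Let $I\times J$ be the block containing $(i,j)$. If this block has
already been updated $r-1$ times, leave the loop.
\item Set $B(I,J)\leftarrow B(I,J)+Z(I,j)\,Z(i,J)/z_{ij}$.
\end{enumerate}
\textbf{end loop}\\
Return the iterate $B$ whose recorded value $\theta$ was smallest.
\end{minipage}}

\vspace{2mm}
\textsc{Algorithm 1:} Deterministic compression on a layout.
\end{center}

The position found in Step 2 lies in a block, because $Z$ vanishes elsewhere.
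The updates are stored as a list of rank-one terms, so an earlier iterate is
recovered by truncating the list.

To state the accuracy, let $\delta$ be the largest value of
$\sigma_{k+1}(A(I,J))$ over the blocks. Let $\eta$ be the largest distance, in
the norm $|\cdot|_{\infty}$, from a block $A(I,J)$ to the matrices of rank at
most $k$. Then $\eta\le\delta$.

\begin{thm}
\label{thm:cross}
For every matrix $A$, the output of Algorithm 1 satisfies
\begin{equation}
\label{eq:cross}
N^{-2}|A-B|_{1}\le85\,\min\Bigl\{\max\bigl(\delta,\varepsilon\|A\|\bigr),\
r\max\bigl(\eta,\varepsilon|A|_{\infty}\bigr)\Bigr\},
\end{equation}
and $B=A$ if $\delta=0$. The algorithm uses $2q$ products, at most
$|\Omega|+n_{*}+rN(\nu+2\Lambda)$ entries, and
\begin{equation}
\label{eq:flops}
O\bigl(d\,n_{*}+(r+\Lambda)|\Omega|+r\Lambda N(q+r)+\nu r(rN+\nu)\bigr)
\end{equation}
further operations.
\end{thm}

\begin{proof}
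Let $\theta_{*}$ be the smallest recorded value. Let $(a,\beta)$ denote either
of the pairs $(\|A\|,\delta)$ and $(r|A|_{\infty},r\eta)$. In both cases, every
$r\times r$ submatrix of a block of $A$ has $\sigma_{1}\le a$ and
$\sigma_{k+1}\le\beta$.

Suppose that the loop ends in Step 3. Then $r$ pivots have been found in one
block, each of modulus at least $\theta_{*}$. Step 4 is a step of Gaussian
elimination on that block, so the product of these pivots is, up to sign, an
$r\times r$ minor of the block. Consequently
\begin{equation}
\label{eq:det}
\theta_{*}^{r}\le a^{k}\beta^{r-k}.
\end{equation}
This also holds if the loop ends in Step 1. Put
$\beta'=\max(\beta,\varepsilon a)$. Then (\ref{eq:det}) gives
$\theta_{*}\le\varepsilon^{-k/r}\beta'\le2\beta'$.

Choose $E$, supported on the blocks, with $|E|_{\infty}\le\eta$ and such that
$A-E$ has rank at most $k$ on each block. For the returned $B$, the matrix
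$A-E-B$ is a $(K,\Lambda)$-mosaic whose test value is at most
$\theta_{*}+\eta$. Theorem \ref{thm:test} gives
$$
N^{-2}|A-B|_{1}\le28(\theta_{*}+\eta)+\eta\le85\,\beta'.
$$
This is (\ref{eq:cross}). If $\delta=0$, then $\eta=0$, and $\theta_{*}=0$ by
(\ref{eq:det}). Hence $B=A$.

For the cost, note that the loop runs at most $\nu r$ times, and that the
numbers $|I|+|J|$ sum to at most $2\Lambda N$ over the blocks. Step 2 reads at
most $N$ entries and Step 4 at most $|I|+|J|$. This gives the entry count.

We maintain $ZR$, $Z\tp R$, and the restriction of $Z$ to $\Omega$. We also
keep the largest modulus in each row of the first two arrays, and in each block
of the third. Initialization, which includes sorting $\Omega$ by blocks, costs
$O(dn_{*}+\Lambda|\Omega|+N(q+\Lambda))$. Step 1 then costs $O(N+\nu)$, and
Step 2 costs $O(rN)$. The change in Step 4 has rank one and is confined to
$I\times J$. Forming it and updating the stored quantities costs
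$$
O\bigl((q+r)(|I|+|J|)+|\Omega\cap(I\times J)|\bigr).
$$
Each block is updated fewer than $r$ times, and summation gives
(\ref{eq:flops}).
\end{proof}

\begin{remark}
The pivots need not be close to the largest entries of the residual, and no
bound on a growth factor is required. The reason is that (\ref{eq:test}) holds
for all mosaics, so it applies to $A-E-B$ however $B$ was produced. Note also
that the second bound in (\ref{eq:cross}) compares the mean entrywise error
with the best uniform entrywise error, with a factor independent of $N$.
\end{remark}

\subsection{The choice of layout}
\label{sec:layout}
Let $n_{0}$ be the power of two in $[\sqrt{Nk},2\sqrt{Nk})$. We use the sibling
blocks $I_{\tau}\times I_{\tau'}$ with $|I_{\tau}|\ge n_{0}$. The diagonal
blocks of size $n_{0}$ are then read in full, and
\begin{equation}
\label{eq:layout}
\Lambda=O(\log N),\qquad\nu=O(\sqrt{N/k}),\qquad n_{*}=O(N^{3/2}\sqrt{k}).
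\end{equation}
With the test of Theorem \ref{thm:test}(a), Algorithm 1 uses $\tO(t)$ products,
$\tO(N^{2}k/t+N^{3/2}k^{1/2})$ entries, and
$\tO(N^{2}k^{2}/t+Nkt+N^{3/2}k^{3/2})$ operations. For $t\le\sqrt{Nk}$, these
counts are within (\ref{eq:cost}). With the test of Theorem
\ref{thm:test}(b), they grow by at most the factor in Theorem
\ref{thm:main}(b), and the construction of the test is covered as well.

A sibling block is a submatrix of an HSS block, so $\delta\le\delta_{k}(A)$.
Writing $\gamma=\max(\delta_{k}(A),\varepsilon\|A\|)$, we obtain
\begin{equation}
\label{eq:AB}
\|A-B\|\fro\le85\,N^{2}\gamma.
\end{equation}

\begin{remark}
The cost estimates use only (\ref{eq:layout}). They therefore hold, together
with (\ref{eq:cross}), for any $\mathcal{H}$-matrix partition of the tree
truncated at size $n_{0}$ in which blocks join clusters of the same level and
each cluster takes part in a bounded number of blocks. This covers the usual
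strongly admissible partitions of uniform grids in any fixed dimension.
\end{remark}

\subsection{Recompression into nested bases}
\label{sec:recomp}
The second stage is the standard bottom-up projection \cite{HB}, see also
\cite{Amsel}. It does not access $A$. We verify its cost and its error in our
setting.

Write each sibling block of $B$ as
$B(I_{\mu},I_{\mu'})=F_{\mu}Q_{\mu}\tp$, where $Q_{\mu}$ has orthonormal
columns. For $|I_{\mu}|\ge n_{0}$, a QR factorization does this with fewer than
$r$ columns. For smaller blocks, take $Q_{\mu}=I$. Let $Y_{\tau}$ be formed by
placing side by side the rows $I_{\tau}$ of the matrices $F_{\mu}$, where $\mu$
runs over $\tau$ and its non-root ancestors. Then
$$
Y_{\tau}Y_{\tau}\tp=B_{\tau}^{\rm row}(B_{\tau}^{\rm row})\tp,
$$
and $Y_{\tau}$ has at most $n_{0}+r\log N$ columns.

At a leaf, let $U_{\tau}$ hold $k$ leading left singular vectors of $Y_{\tau}$.
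At a non-root node $\tau$ with children $\mu$ and $\mu'$, let $\hat{U}_{\tau}$
hold $k$ leading left singular vectors of
$\mbox{diag}(U_{\mu},U_{\mu'})\tp Y_{\tau}$. This matrix has $2k$ rows, and it
is obtained from $U_{\mu}\tp Y_{\mu}$ and $U_{\mu'}\tp Y_{\mu'}$ by deleting
columns and stacking. Construct the matrices $V_{\tau}$ from $B\tp$ in the same
way. Finally, let $H$ agree with $B$ on the diagonal leaf blocks, and set
$C_{\tau}=U_{\tau}\tp B(I_{\tau},I_{\tau'})V_{\tau'}$.

There are $O(N/k)$ nodes, each requiring $O(k^{2}(n_{0}+r\log N))$ operations.
The QR factorizations, the explicit bases, and the matrices $C_{\tau}$ cost
$O(Nr^{2}\log N+Nn_{0}k)$. The total is $\tO(N^{3/2}k^{3/2})$, which is within
(\ref{eq:cost}).

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the error remains to be estimated. Let $P_{\tau}=U_{\tau}U_{\tau}\tp$. Let
$\bar{P}_{\tau}$ be the identity at a leaf and
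$\mbox{diag}(P_{\mu},P_{\mu'})$ otherwise. Set
$$
e_{\tau}=\|(\bar{P}_{\tau}-P_{\tau})B^{\rm row}_{\tau}\|\fro.
$$
By construction, $e_{\tau}$ is the Frobenius distance from
$\bar{P}_{\tau}B^{\rm row}_{\tau}$ to the matrices of rank at most $k$. Hence
$$
e_{\tau}\le|I_{\tau}|^{1/2}\delta_{k}(A)+\|(A-B)^{\rm row}_{\tau}\|\fro.
$$
The row blocks on one level are disjoint. The sum of $e_{\tau}^{2}$ over a
level is therefore at most $\rho^{2}$, where
$\rho=\sqrt{N}\,\delta_{k}(A)+\|A-B\|\fro$.

The projection $I-P_{\tau}$ is the sum of the mutually orthogonal projections
$\bar{P}_{\mu}-P_{\mu}$, extended by zeros, where $\mu$ runs over $\tau$ and
its descendants. Moreover, $I_{\mu}^{\rm c}$ is the disjoint union of the
$I_{\tau'}$ as $\tau$ runs over $\mu$ and its non-root ancestors. Exchanging
the order of summation gives
$$
\sum_{\tau}\|(I-P_{\tau})B(I_{\tau},I_{\tau'})\|\fro^{2}
=\sum_{\mu}e_{\mu}^{2}\le\rho^{2}\log N.
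$$
The same bound holds for the column projections. For orthogonal projections $P$
and $P'$ we have
$\|X-PXP'\|\fro^{2}\le\|X-PX\|\fro^{2}+\|X-XP'\|\fro^{2}$. It follows that
$\|B-H\|\fro\le\rho\sqrt{2\log N}$. By (\ref{eq:AB}), $\rho\le86N^{2}\gamma$,
and so
$$
\|A-H\|\fro\le\bigl(85+86\sqrt{2\log N}\bigr)N^{2}\gamma
\le200\,N^{2}\sqrt{\log N}\,\gamma.
$$
If $\delta_{k}(A)=0$, then $B=A$ and $\rho=0$, so $H=A$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Products, entries, and random bits}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $Q=\max(k,2^{b}q)$. We claim that
\begin{equation}
\label{eq:claim}
Q\le N/4\qquad\mbox{implies}\qquad2^{b}\,m\,Q\ge kN^{2}/16.
\end{equation}
Suppose not. Run the algorithm on the identity matrix with each of the $2^{b}$
random strings. Together, the runs use at most $Q$ vectors $x$ and at most
$2^{b}m$ positions. Replace each position $(i,j)$ with $i>j$ by $(j,i)$.

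Choose uniformly and independently a subset $I$ of the first half of $[N]$ and
a subset $J$ of the second half, each of size $2Q$. The expected number of
queried positions in $I\times J$ is at most $2^{b}m(4Q/N)^{2}<kQ$. Fix $I$ and
$J$ for which this number is less than $kQ$.

There is a $2Q\times k$ matrix $U$ whose columns are orthonormal and orthogonal
to all the vectors $x(I)$. Likewise, there is such a $2Q\times Q$ matrix $V$
for the vectors $x(J)$. Let $X$ equal $UCV\tp$ on $I\times J$ and zero
elsewhere. The matrix $C$ has $kQ$ free entries, so we can choose $C\ne0$ such
that $X$ vanishes at all queried positions. Scale so that $\|X\|=1/2$, and set
$Z=X+X\tp$.

Then $\|Z\|=1/2$, and $Z$ has HSS rank at most $k$. It annihilates every
queried vector and vanishes at every queried position. The two matrices
obtained by adding $\pm Z$ to the identity are admissible inputs. For each
random string, both give the same answers as the identity, and hence the same
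output. Their distance is $1$, so no output is correct for both. The two
success probabilities thus sum to at most $1$, which is a contradiction.

For $b=0$, the claim (\ref{eq:claim}) is (\ref{eq:lower2}). To obtain
(\ref{eq:lower1}), note that $N^{2}\ge2N^{3/2}\sqrt{k}$, and consider three
cases. If $2^{b}q>N/4$, then $2^{b}Nq>N^{2}/4$. If $2^{b}q\le k$, then
(\ref{eq:claim}) gives $2^{b}m\ge N^{2}/16$. Otherwise,
$$
2^{b}(Nq+m)\ge2\sqrt{NQ\,2^{b}m}\ge N^{3/2}\sqrt{k}/2.
$$
In each case (\ref{eq:lower1}) holds.
\end{proof}

\begin{remark}
For $b=0$ the proof examines a single run. The same bounds therefore hold for a
randomized method whose answer is correct for every outcome of its random
choices. Thus a method of linear cost cannot be made infallible by appending an
inexpensive check that uses products and entries.
\end{remark}

\begin{remark}
For matrices of exact HSS rank $k$, the order $\log N$ for the number of random
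bits is correct. In exact arithmetic, the scheme of \cite{M08} needs only that
its sample matrix preserve the rank of each HSS block. Following Gabizon and
Raz \cite{GR}, take the $N\times k$ matrix with entries $x^{jl}$. Identify the
row space of a block with a space of polynomials $\sum_{j}v_{j}z^{j}$, and
choose a basis $p_{1},\dots,p_{k'}$ with distinct degrees. By the rearrangement
inequality, the expansion of $\det[p_{a}(x^{l})]_{a,l\le k'}$ has a unique term
of highest degree, so it has at most $Nk^{2}$ roots. There are fewer than $4N$
blocks. A random integer $x$ from a range of at least $16N^{2}k^{2}$ values
therefore succeeds with probability at least $3/4$. No stability is claimed for
this choice.
\end{remark}

\subsection{Accuracy}
The last result shows that a power of $N$ must appear in (\ref{eq:err}). The
argument is a matrix version of the one used by Cohen, Dahmen, and DeVore
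\cite{CDD} for sparse vectors.

\begin{thm}
\label{thm:acc}
Suppose that a deterministic algorithm uses at most $q$ products and $m$
entries, and that $n=Nq+m$ satisfies $1\le n<N^{2}$. Then there is a matrix
$A$, with $\|A\|\le N$ and within Frobenius distance $\sqrt{n}$ of a matrix of
rank one, for which the output $H$ satisfies $\|A-H\|\ge N-\sqrt{n}$.
\end{thm}

\begin{proof}
On the zero matrix, the algorithm evaluates at most $n$ linear functionals of
its input. Let $\Pi$ be the orthogonal projection onto their span, in the
Frobenius inner product. If $u$ and $v$ have independent uniform signs as
entries, then the entries of $uv\tp$ are uncorrelated and have unit variance.
Hence $\mathbb{E}\,\|\Pi(uv\tp)\|\fro^{2}\le n$. Fix signs with
$\|\Pi(uv\tp)\|\fro\le\sqrt{n}$, and set $Z=uv\tp-\Pi(uv\tp)$. Then
$N-\sqrt{n}\le\|Z\|\le\|Z\|\fro\le N$. The algorithm returns the same matrix on
$Z$ and on $-Z$, so its error on one of them is at least $\|Z\|$.
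\end{proof}

For this matrix and $\varepsilon\le1/N$, the maximum in (\ref{eq:err}) is at
most $\sqrt{n}$. The factor in front of it must therefore be at least
$N/\sqrt{n}-1$, even if the error is measured in the operator norm. When
$n=N^{3/2+o(1)}$, this is $N^{1/4-o(1)}$.

\end{document}
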